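# How Many Scalarizations Does It Take to Detect an Augmented Duality Gap?

Claude

*Autonomous unpublished manuscript*

**Abstract.** TenHuisen and Wiecek proposed quadratic Lagrangian dual problems as a way of finding breaks, called augmented duality gaps, in the weakly nondominated set of a bicriteria program. We determine how many scalarized problems must be solved to detect a gap of depth $\delta$. Our programs have feasible set $[0,1]^n$, one criterion is a coordinate, and the other has $C^r$ norm at most one, where $r>n\ge2$. They are accessible only through a global solver. With the coordinate as the constrained criterion, the problems of TenHuisen and Wiecek need order $\delta^{-1/2}$ solves. If any quasiconvex scalarization is allowed, and the solver reports a minimizer with the derivatives of order less than $r$ there, the optimal order is $\delta^{-\theta}$ for an explicit $\theta(n,r)\in(1/4,1/2)$. For two variables, $\theta=r^2/(4r^2-8r+8)$. The derivatives are unnecessary when $r\ge3n$. If only criterion values are reported, the order is again $\delta^{-1/2}$.

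**Key words:** Bicriteria, augmented duality gap, connectedness, scalarization, oracle complexity, lower envelope.

## 1. Introduction

The nondominated set of a multiple objective program is connected under suitable convexity or quasiconvexity assumptions, as shown by Naccache (1978) and Warburton (1983). Without such assumptions, connectedness has to be tested. TenHuisen and Wiecek (1997) applied the augmented Lagrangian of Rockafellar (1974) to this task. They related disconnectedness to augmented duality gaps, defined the depth of a gap, and gave dual problems that reveal a gap when the constraint level falls inside it. They did not estimate how many levels must be tried. Quadratic scalarizations were developed further by Dandurand and Wiecek (2016).

Counts of subproblems are well known for approximation. Sandwich methods approximate a convex trade-off curve within $\delta$ by $O(\delta^{-1/2})$ solves (Rote, 1992). For the nonconvex programs considered here, a grid detects gaps of depth $\delta$ at the same cost. We know of no earlier scalarization method that detects gaps faster, and of no lower bound for this task.

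Higher smoothness is usually exploited by the method of Yomdin (1983), which replaces a $C^r$ function of $n$ variables by polynomials on $\delta^{-n/r}$ cubes. Buhovsky *et al.* (2022) obtained from it sharp bounds of order $\delta^{-n/r}$ on the number of oscillations of size $\delta$. Detection has a different exponent. For fixed $n$ it tends to $1/4$, rather than to zero, as $r\to\infty$. It also stays below $1/2$ when $n<r\le2n$, where the count of cubes gives no improvement on the grid.

We prove matching upper and lower bounds for programs on a cube whose second criterion is a coordinate, as in the example of TenHuisen and Wiecek. The lower bound covers all quasiconvex scalarizations and allows randomization. It concerns methods that learn about the objective only from the solver. A method allowed to evaluate the objective at points of its choice could instead use $O(\delta^{-n/r})$ evaluations, and that model is not studied here.

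Several ideas are borrowed. The optimal test uses constrained weighted sums in the spirit of Wendell and Lee (1977). Its analysis applies Yomdin's method at several scales, together with the decomposition theorem of Kurdyka (1992). The derivative-free version uses an argument of Russo and Van Roy (2013). The lower bound combines the nested cubes of Whitney (1935) with the hiding principle of Nemirovsky and Yudin (1983).

Section 2 describes the model and states the results. Section 3 estimates the curvature of the lower envelope, and Section 4 uses the estimate to analyze a test. The lower bounds are proved in Section 5 and illustrated in Section 6. Section 7 lists the questions that remain.

## 2. Formulations and Definitions

Fix integers $r>n\ge2$. Write the points of $X=[0,1]^n$ as $x=(y,t)$ with $y\in[0,1]$, and consider

$$\text{BCP:}\quad\text{minimize }\{f_1(x),f_2(x)\}=\{F(y,t),\,y\}\quad\text{subject to }x\in X.$$

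We assume $\|F\|\le1$, where $\|F\|$ is the largest supremum norm of a partial derivative of order $0,\dots,r$. The constants $c,C$ and those implied by $\lesssim$ and $\asymp$ depend only on $n$ and $r$. Throughout, $\delta>0$ is small.

The lower envelope $u(y):=\min_tF(y,t)$ is 1-Lipschitz, and $u(y)-y^2/2$ is concave. Its right derivative $u'$ therefore satisfies

$$u'(y)\le\frac{u(y_2)-u(y_1)}{y_2-y_1}+y-\frac{y_1+y_2}{2}\qquad(y_1<y_2\le y).\tag{1}$$

Let $y^1$ be the smallest global minimizer of $u$.

DEFINITION 2.1. The *depth* of BCP is $D:=\max\{u(y')-u(y):0\le y\le y'\le y^1\}$.

The weakly nondominated outcomes with $y\le y^1$ form a connected set exactly when $D=0$.

We recall the problems of TenHuisen and Wiecek that keep $f_1$ as the objective. Problem $P_1(\varepsilon)$ minimizes $F$ subject to $y\le\varepsilon$. The quadratic Lagrange function is $QL_1=F+a(y-\varepsilon)^2+b(y-\varepsilon)$, and $a=0$ gives the classical one. The dual problem $QLD_1(\varepsilon)$ has value $\sup_{a>0,b}\min_XQL_1=u(\varepsilon)$, and we identify it with minimizing $F$ subject to $y=\varepsilon$. Problem $AQLD_1(\varepsilon)$ has value $\max_{[\varepsilon^*,\varepsilon]}u$, where $\varepsilon^*$ is the level of a solution of $P_1(\varepsilon)$. Thus $D$ is the largest difference between the values of $AQLD_1(\varepsilon)$ and $P_1(\varepsilon)$ for $\varepsilon\le y^1$. This difference is their depth of an augmented duality gap.

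DEFINITION 2.2. In one *solve*, a method chooses a lower semicontinuous quasiconvex function $g:R^2\to R\cup\{+\infty\}$. The solver selects a minimizer $x$ of $g(f_2(x),f_1(x))$ over $X$, or reports that no finite value exists. An *outcome report* consists of $(f_2(x),f_1(x))$. A *point report* also contains $x$. A *full report* contains, in addition, the derivatives of $F$ at $x$ of order less than $r$.

This definition includes weighted sums, Tchebycheff scalarizations, and the $\varepsilon$-constraint and quadratic Lagrangian problems with either criterion as the objective.

DEFINITION 2.3. A *$\delta$-test* is an adaptive method that answers "connected" if $D=0$ and "disconnected" if $D\ge\delta$, whichever minimizers the solver selects. A randomized test may err with probability $1/3$. The *cost* of a test is its worst-case number of solves. Other computation is free.

For $1\le d\le n$, put

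$$b_d:=\binom{r-2}{d-1},\qquad \omega_d:=1+\frac{r(b_1+\dots+b_{d-1})}{b_d}.$$

Let $\omega:=\omega_n$ and

$$\theta:=\frac12-\frac{r-2}{4(r-2+\omega)}.\tag{2}$$

Since $\omega\ge1+rb_{n-1}/b_n=n(r-1)/(r-n)$, we have

$$\frac14\Big(1+\frac nr\Big)<\theta<\frac12.\tag{3}$$

THEOREM 2.1. *With full reports, the least cost of a $\delta$-test is $\asymp\delta^{-\theta}$. If $r\ge3n$, the same holds with point reports.*

THEOREM 2.2. *The least cost of a $\delta$-test is $\asymp\delta^{-1/2}$ in each of the following cases:*

*(i) reports are full, but each solve is $P_1(\varepsilon)$, $QLD_1(\varepsilon)$, or the minimization of $QL_1$ with $a\ge0$;*

*(ii) all solves are allowed, but only outcomes are reported.*

In both theorems the upper bounds are deterministic and the lower bounds hold for randomized tests.

## 3. Curvature of the Lower Envelope

This section shows that $u$ is rarely both nearly horizontal and strongly convex. Let $e$ be the first coordinate vector, and put $\lambda_*=\lambda_*(\eta):=\eta^{4\theta-1}$ for $0<\eta\le1$.

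DEFINITION 3.1. Given $\eta\le\lambda$, put $\kappa=\eta/\lambda$ and $h=(\eta\lambda)^{1/r}$. A level $y\in(0,1)$ is *$(\eta,\lambda)$-curved* if there are a point $z=(y,t)\in X$, a number $\beta_z$ and a symmetric matrix $A_z$ such that

$$|\beta_z|\le\eta,\quad A_z\succeq\kappa ee^T,\quad|\nabla F(z)-\beta_ze|\le C_0h^{r-1},\quad\|\nabla^2F(z)-A_z\|\le C_0h^{r-2}.\tag{4}$$

Derivatives are taken along the face of $X$ that has $z$ in its relative interior. The constant $C_0=C_0(n,r)$ is fixed large enough for Section 4.

Let $B:=\sum_{j<n}b_j$ and $\mu:=B^{-1}\sum_{j<n}jb_j$. The identity

$$(r-1-j)b_j=jb_{j+1}\tag{5}$$

gives $(r-2j)b_j=jb_{j+1}-(j-1)b_j$. Summing over $j<n$ yields $(r-2\mu)B=(n-1)b_n$, and hence

$$\mu<r/2,\qquad(r-2\mu)\omega=nr-2\mu.\tag{6}$$

THEOREM 3.1. *If $\eta\le\lambda\le\lambda_*$, the $(\eta,\lambda)$-curved levels can be covered by $\lesssim\lambda_*^{-1}(\lambda_*/\lambda)^{\mu/r}$ intervals of length $\lambda$.*

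The proof needs two lemmas. Part (a) of the first is the theorem of Kurdyka (1992), in the form for families given by Kurdyka and Parusiński (2006).

LEMMA 3.1. *Let $W$ range over a semialgebraic family of sets. The following hold with $C$ depending only on the family.*

*(a) $W$ is a union of at most $C$ sets, in each of which any two points $w,w'$ are joined by a piecewise $C^1$ path of length at most $C|w-w'|$.*

*(b) Suppose $W$ consists of pairs $(w,x)$, and $|\dot x|\le M|\dot w|$ along every $C^1$ path in $W$. Then $W$ is a union of at most $C$ sets on each of which $|x-x'|\le CM|w-w'|$.*

*Proof of (b).* The fibers over $w$ contain no nonconstant $C^1$ path, so they are finite. Cell decomposition of the family writes $W$ as a union of boundedly many graphs of $C^1$ maps over $C^1$ cells. Apply (a) to these cells and lift the paths. ■

Fix a $\lambda$-separated set of curved levels, and let $Z$ contain one point satisfying (4) for each of them. It suffices to bound $|Z|$. At the cost of a constant factor, all these points belong to the same face. Restrict $F$ to that face and extend it as a constant in the remaining coordinates. Then (4) holds for the full gradient and Hessian. Write $\sigma_1\ge\dots\ge\sigma_n$ for the eigenvalues of a symmetric matrix, and set $\sigma_{n+1}=0$.

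LEMMA 3.2. *Let $Q\subseteq X$ be a cube of side $s\ge h$. Let $1\le k\le n$, $\Lambda>0$, $\Lambda'\ge0$, and $Z'=\{z\in Z\cap Q:\sigma_k(A_z)\ge\Lambda\}$.*

*(i) The number of $z\in Z'$ with $\sigma_{k+1}(A_z)\le\Lambda'$ is*

$$\lesssim1+h^{-r/2}\big(s^{r-1}\Lambda^{-1/2}+s\Lambda'^{1/2}\big).$$

*(ii) If $s^{r-2}\le c\Lambda$ and $h\le s'\le s$, then $Z'$ can be covered by $\lesssim(s/s')^{n-k}$ cubes of side $s'$.*

*Proof.* Let $P$ be the Taylor polynomial of $F$ of degree $r-1$ at the center of $Q$. Call a symmetric matrix $A$ *admissible at $x$* if

$$\|A-\nabla^2P(x)\|\le Cs^{r-2},\qquad A\succeq\kappa ee^T,\qquad\sigma_k(A)\ge\Lambda,$$

and, in part (i), also $\sigma_{k+1}(A)\le\Lambda'$. Let $W$ consist of the triples $(x,\beta,\zeta)$ such that $x\in Q$ has an admissible matrix and

$$\nabla P(x)=\beta e+\zeta,\qquad|\beta|\le\eta,\qquad|\zeta|\le Cs^{r-1}.$$

By (4), each point to be counted gives an element $(z,\beta_z,\zeta_z)$ of $W$. Treating the coefficients of $P$ and all numerical data as parameters, we see that $W$ and its rescalings belong to one semialgebraic family.

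Consider a $C^1$ path in $W$, and at a given time choose an admissible $A$. Differentiation gives

$$A\dot x=\dot\beta e+\xi,\qquad|\xi|\le|\dot\zeta|+Cs^{r-2}|\dot x|.$$

Write $\dot x=v+v'$, with $v$ in the span of the first $k$ eigenvectors of $A$ and $v'$ in the span of the others. Then $|A^{1/2}v|^2=\dot\beta\langle e,v\rangle+\langle\xi,v\rangle$. Both $\kappa^{1/2}|\langle e,v\rangle|$ and $\Lambda^{1/2}|v|$ are at most $|A^{1/2}v|$. Therefore

$$\Lambda^{1/2}|v|\le|A^{1/2}v|\le\kappa^{-1/2}|\dot\beta|+\Lambda^{-1/2}|\xi|.\tag{7}$$

(i) By (7),

$$\kappa^{1/2}|\dot y|\le|A^{1/2}\dot x|\le\kappa^{-1/2}|\dot\beta|+\Lambda^{-1/2}|\xi|+\Lambda'^{1/2}|\dot x|.$$

In the coordinates $(x/s,\beta/\eta,\zeta/s^{r-1})$ the set $W$ has bounded diameter. Apply Lemma 3.1(a) in these coordinates and integrate. On each piece, $\kappa^{1/2}y$ varies by

$$\lesssim\kappa^{-1/2}\eta+s^{r-1}\Lambda^{-1/2}+s\Lambda'^{1/2}.$$

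The levels are $\lambda$-separated and $\kappa^{1/2}\lambda=\kappa^{-1/2}\eta=h^{r/2}$, so (i) follows.

(ii) For every subspace of dimension $n-k$ there is a set $K$ of $n-k$ coordinates such that $|v'|\le C|v'_K|$ on the subspace. Cover $W$ by the semialgebraic sets $W_K$ of points at which $K$ has this property for the span of the last $n-k$ eigenvectors of some admissible matrix. Along a path in $W_K$, (7) gives

$$|\dot x|\lesssim|\dot x_K|+|v|\lesssim|\dot x_K|+\frac{|\dot\beta|}{(\kappa\Lambda)^{1/2}}+\frac{|\dot\zeta|}{\Lambda}+\frac{s^{r-2}}{\Lambda}|\dot x|.$$

For small $c$ the last term is absorbed on the left. Apply Lemma 3.1(b) with $w=(x_K,\beta(\kappa\Lambda)^{-1/2},\zeta/\Lambda)$. Two points of $Z'$ in the same piece satisfy

$$|z-z'|\lesssim|z_K-z'_K|+h^{r/2}\Lambda^{-1/2}+|\zeta_z-\zeta_{z'}|/\Lambda.$$

By (4), $\zeta_z=\nabla(P-F)(z)+O(h^{r-1})$, so $|\zeta_z-\zeta_{z'}|\lesssim s^{r-2}|z-z'|+h^{r-1}$. Absorbing once more and using $\Lambda\ge h^{r-2}$, we obtain $|z-z'|\lesssim|z_K-z'_K|+h$. A grid of mesh $s'$ in the coordinates $K$ now gives the covering. ■

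*Proof of Theorem 3.1.* Let $H=\eta^{1/(r-2+\omega)}$ and $\rho_1=\kappa^{1/(r-2)}$. Then $\lambda\le\lambda_*=H^\omega\le H\le\rho_1\le1$. Since $h^r=\rho_1^{r-2}\lambda^2$, it follows that $h\le\rho_1$. Define

$$q=(h/\rho_1)^{1/B},\qquad\rho_{k+1}=\rho_kq^{b_{n-k}}\quad(1\le k<n).$$

Then $\rho_1\ge\dots\ge\rho_n=h$, and

$$N:=(\rho_1\cdots\rho_n)^{-1}=\rho_1^{\mu-n}h^{-\mu}.$$

Let $Z_k$ consist of the $z\in Z$ with $\sigma_i(A_z)\ge\rho_i^{r-2}$ for all $i\le k$. By (4), $Z_1=Z$. We claim that, for $h\le s\le\rho_k$,

$$Z_k\text{ is covered by }\lesssim(\rho_1\cdots\rho_k)^{-1}s^{k-n}\text{ cubes of side }s.\tag{8}$$

For $s\asymp\rho_k$ this follows from the claim for $k-1$, or from covering all of $X$ when $k=1$. For smaller $s$, apply Lemma 3.2(ii) with $\Lambda=\rho_k^{r-2}$ in cubes whose side is a small multiple of $\rho_k$. This proves (8).

Take $k=n$, $s=h$, $\Lambda=h^{r-2}$ and $\Lambda'=0$ in (8) and Lemma 3.2(i). This gives $|Z_n|\lesssim N$.

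For $k<n$, take $s=(\rho_k\rho_{k+1})^{1/2}$, $\Lambda=\rho_k^{r-2}$ and $\Lambda'=\rho_{k+1}^{r-2}$. The two terms in parentheses in Lemma 3.2(i) are then equal, and each is at least $h^{r/2}$. Hence

$$|Z_k\setminus Z_{k+1}|\lesssim M_k:=(\rho_1\cdots\rho_k)^{-1}(\rho_k\rho_{k+1})^{(k+1-n)/2}\rho_{k+1}^{(r-2)/2}h^{-r/2}.$$

We have $M_{n-1}=N$. For $2\le k<n$ and $j=n-k$, identity (5) gives

$$(M_k/M_{k-1})^2=(\rho_{k+1}/\rho_k)^{r-1-j}(\rho_{k-1}/\rho_k)^j=q^{(r-1-j)b_j-jb_{j+1}}=1.$$

Thus $|Z|\lesssim N$. Finally, $\rho_1\ge H$ and (6) give

$$N\le H^{\mu-n-\mu(r-2+2\omega)/r}(\lambda_*/\lambda)^{\mu/r}=\lambda_*^{-1}(\lambda_*/\lambda)^{\mu/r}.\qquad■$$

Because $\mu/r<1/2$, a sum over numbers $\lambda\le\lambda_*$ in geometric progression with ratio at least 2 satisfies

$$\sum_\lambda\lambda_*^{-1}(\lambda_*/\lambda)^{\mu/r}(\lambda/\eta)^{1/2}\lesssim(\eta\lambda_*)^{-1/2}=\eta^{-2\theta}.\tag{9}$$

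Let $p_\eta:=\max\{-\eta,\min\{\eta,u'\}\}$ be the truncated slope.

COROLLARY 3.1. *For $0<\eta\le1$ there is a partition of $[0,1]$ into $\lesssim\eta^{-2\theta}/\log(2/\eta)$ intervals $V$ such that $p_\eta$ has variation at most $4\eta$ on the interior of each, and $\sum_V(|V|/\eta)^{1/2}\lesssim\eta^{-2\theta}$.*

*Proof.* Start with the dyadic intervals whose length lies in $(\lambda_*/2,\lambda_*]$. Bisect an interval of length $\lambda$ whenever its interior contains a point $y$ at which $u'$ is differentiable, $|u'(y)|\le\eta$ and $u''(y)>\eta/\lambda$. Since $u''\le1$, this requires $\lambda>\eta$.

Such a level is $(\eta,\lambda)$-curved. Indeed, $F-u$ is nonnegative and vanishes at some $z=(y,t)$. The optimality conditions on the face of $z$ give (4) with no errors.

By Theorem 3.1, the final partition has $\lesssim\lambda_*^{-1}(\lambda_*/\lambda)^{\mu/r}$ intervals of each length $\lambda$. The required sum is bounded by (9). The number of intervals is

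$$\lesssim\lambda_*^{-1}(\lambda_*/\eta)^{\mu/r}=\eta^{-2\theta}(\eta/\lambda_*)^{1/2-\mu/r},$$

and the last factor is a positive power of $\eta$.

The function $p_\eta(y)-y$ is nonincreasing, and $p_\eta'\le\eta/|V|$ almost everywhere on a final interval $V$. Hence $p_\eta(y)-\eta y/|V|$ is nonincreasing on the interior of $V$. Since $|p_\eta|\le\eta$, the variation of $p_\eta$ there is at most $4\eta$. ■

## 4. A Test for Augmented Duality Gaps

The test first finds $y^1$ by two solves, and answers "connected" if $y^1=0$. Otherwise it examines $[0,y^1]$. An examined interval is either accepted or bisected, and in the second case both halves are examined. An interval $I=[y_I,y_I+\ell]$ is treated as follows.

*Step 1.* Compute $u$ at $y_I$ and $y_I+\ell$, and also at $y_I-\ell$ if $y_I>0$. If these values show an increase of $u$, stop and answer "disconnected".

*Step 2.* If $y_I=0$, accept $I$ when $\ell\le\delta/4$ and bisect it otherwise. The remaining steps apply only when $y_I>0$.

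*Step 3.* Put $\gamma=(u(y_I-\ell)-u(y_I))/\ell\ge0$ and $\eta_I=\max\{\gamma,\sqrt\delta\}$. If $\ell\le\eta_I/2$, accept $I$.

*Step 4.* Otherwise put
$$J=[y_I-\ell,y_I+\ell],\qquad L(y)=u(y_I)-\gamma(y-y_I),\qquad\tau=\eta_I^2/8.$$
Minimize $f_1+\gamma f_2$ subject to $f_2\in J$. This yields $\min_J(u-L)$. If that number is less than $-\tau/20$, bisect $I$.

*Step 5.* Otherwise let $(y_I,t_I)$ be the minimizer reported in Step 1, and let $P$ be the Taylor polynomial of degree $r-1$ there. Choose $R=c\tau^{1/r}$ so that $|F-P|\le\tau/4$ at feasible points with $|y-y_I|\le R$ and $|t-t_I|\le R$. Accept $I$ if $\ell\le R$ and

$$\min\{P(y,t):t\in[0,1]^{n-1},\ |t-t_I|\le R\}\le L(y)+3\tau/4\quad\text{for all }y\in J.\tag{10}$$

Bisect $I$ otherwise.

When no interval remains, the test answers "connected".

LEMMA 4.1. *The answer "disconnected" implies $D>0$. The answer "connected" implies $D\le\delta/2$.*

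*Proof.* The first assertion is clear. For the second, we show that $u$ rises by at most $\delta/4$ within any accepted interval.

In Step 2 this follows from the Lipschitz bound. In Step 3, (1) gives $u'(y)\le-\gamma+y-y_I+\ell/2$ on $I$. This is negative if $\eta_I=\gamma$. If $\eta_I=\sqrt\delta$, it bounds the rise by $\ell^2\le\delta/4$.

Acceptance in Step 5 implies $|u-L|\le\tau$ on $J$. If $\eta_I=\sqrt\delta$, the rise is at most $2\tau=\delta/4$. If $\eta_I=\gamma$, then $[y-\gamma/2,y]\subseteq J$ for $y\in I$, and (1) gives $u'(y)\le-\gamma+4\tau/\gamma+\gamma/4<0$.

The accepted intervals partition $[0,y^1]$, and $u$ is nonincreasing along their endpoints. Hence $D\le\delta/2$. ■

THEOREM 4.1. *The test uses $\lesssim\delta^{-\theta}$ solves.*

*Proof.* Each examination uses at most four solves, so it suffices to count bisections. Step 2 accounts for $O(\log(1/\delta))$ of them. In all others $\ell>\eta_I/2$, so only boundedly many have $\eta_I>1/4$. Group the rest by the power $\eta$ of 2 with $2\eta_I\le\eta<4\eta_I$. We show that each group has $\lesssim\eta^{-2\theta}$ members. Summation over $\eta\ge2\sqrt\delta$ then proves the theorem.

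*Case 1: $\max_J|u-L|>\tau/20$.* Since $u(y_I)=L(y_I)$, the slope $u'$ differs from $-\gamma$ by more than $\tau/(20\ell)$ somewhere inside $J$. Its mean over the left half of $J$ is $-\gamma$. Both numbers $-\gamma\pm\tau/(20\ell)$ lie in $[-\eta,\eta]$. Thus $p_\eta$ has variation $\gtrsim\eta^2/\ell$ on the interior of $J$.

Use the partition of Corollary 3.1. There are $O(\log(2/\eta))$ possible lengths $\ell$, so $\lesssim\eta^{-2\theta}$ of the intervals $J$ contain a partition point. Each remaining $J$ lies inside one interval $V$. For fixed $\ell$ the intervals $J$ have bounded overlap. Comparing lengths and variations shows that $V$ contains $\lesssim\min\{|V|/\ell,\ \ell/\eta\}$ of them. The sum over $\ell$ is $\lesssim(|V|/\eta)^{1/2}$, and the sum over $V$ is $\lesssim\eta^{-2\theta}$.

*Case 2: $\ell>R$.* There are $\lesssim\eta^{-2/r}$ such intervals, and $1/r<\theta$ by (3).

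*Case 3: neither of the above.* Then (10) fails at some $y^*\in J$. Put

$$\Phi(y,t)=F(y,t)-L(y)+\tau|t-t_I|^2/R^2.$$

We have $F-L\ge-\tau/20$ over $J$, $\Phi(y_I,t_I)=0$, and $\Phi(y^*,t)>\tau/2$ for all $t$. Suppose $y^*>y_I$; the other case is symmetric. Let

$$\psi(y)=\tau(y-y_I+\ell)^2/(10\ell^2),$$

and let $z=(y,t)$ minimize $\Phi-\psi$ over the part of $X$ with $y_I-\ell\le y\le y^*$. The minimum is at most $-\tau/10$, while the values on the two bounding hyperplanes are larger. Hence $y_I-\ell<y<y^*$. Since $\psi\le2\tau/5$, we also have $|t-t_I|\le R$.

The optimality conditions on the face of $z$ give

$$|\nabla F(z)-(\psi'(y)-\gamma)e|\le2\tau/R,\qquad\nabla^2F(z)+\frac{2\tau}{R^2}\,\mathrm{Id}\succeq\frac{\tau}{5\ell^2}ee^T.$$

Put $\lambda=640\ell^2/\eta$, so that $\lambda\ge\max\{\eta,\ell\}$. Then $|\psi'(y)-\gamma|\le\eta$ and $\tau/(5\ell^2)\ge\eta/\lambda$. Also $\tau\asymp R^r$ and $R\lesssim(\eta\lambda)^{1/r}$. Thus, for a suitable $C_0$, the interval $J$ contains an $(\eta,\lambda)$-curved level.

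If $\lambda\le\lambda_*$, each covering interval in Theorem 3.1 meets $\lesssim\lambda/\ell\asymp(\lambda/\eta)^{1/2}$ intervals $J$ of the given length, and (9) bounds the total. If $\lambda>\lambda_*$, then $\ell\gtrsim\eta^{2\theta}$, and there are only $\lesssim\eta^{-2\theta}$ such intervals. ■

The derivatives can be dispensed with by means of the next lemma, an instance of the eluder dimension argument of Russo and Van Roy (2013).

LEMMA 4.2. *Let $x_1,\dots,x_m\in X$. Suppose that for each $i$ some $G_i$ with $\|G_i\|\le2$ vanishes at $x_1,\dots,x_{i-1}$ and has $G_i(x_i)>\delta/16$. Then $m\lesssim\delta^{-n/r}\log^2(1/\delta)$.*

*Proof.* Put $\nu=\delta/\log(1/\delta)$. Divide $X$ into $\lesssim\nu^{-n/r}$ cubes on which the Taylor errors of the $G_i$ are at most $\nu$. Consider the points in one cube, renumbered in order. Let $\phi_i$ be the vector of monomials of degree less than $r$ at $x_i$, and let $a_i$ be the coefficient vector of the Taylor polynomial of $G_i$. Both are bounded.

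Put $V_i=\nu^2\mathrm{Id}+\sum_{j<i}\phi_j\phi_j^T$. Then $\langle V_ia_i,a_i\rangle\le(C+i)\nu^2$ and $\langle a_i,\phi_i\rangle\ge\delta/32$. By the Cauchy–Schwarz inequality, $\langle V_i^{-1}\phi_i,\phi_i\rangle\ge1$ as long as $i\le c\log^2(1/\delta)$. For these $i$ we have $\det V_{i+1}\ge2\det V_i$, and therefore $2^i\le(1+Ci/\nu^2)^C$. It follows that the cube contains $\lesssim\log(1/\delta)$ points. ■

THEOREM 4.2. *With point reports there is a $\delta$-test of cost $\lesssim\delta^{-\theta}+\delta^{-n/r}\log^2(1/\delta)$.*

*Proof.* Let $U(x)$ be the supremum of $\tilde F(x)$ over all $\tilde F$ with $\|\tilde F\|\le1$ that agree with $F$ at the points reported so far. The function $\bar u(y)=\inf_tU(y,t)$ is known to the method, and $\bar u\ge u$.

Replace Step 5 by a loop. While some $y\in J$ has $\bar u(y)>L(y)+\tau$, compute $u(y)$ and update $\bar u$. If $u(y)>L(y)+\tau/2$, leave the loop and bisect $I$. If no such $y$ remains, accept $I$.

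Acceptance still implies $|u-L|\le\tau$ on $J$, so Lemma 4.1 holds. Every bisection in the loop falls under Case 1 above. Any other solve in the loop returns a point $x$ at which, before the update, $U(x)-F(x)>\tau/2\ge\delta/16$. Lemma 4.2, applied to the differences $\tilde F-F$, bounds the total number of these solves. ■

If $r\ge3n$, then $n/r<\theta$ by (3). This completes the upper bounds in Theorem 2.1. For those in Theorem 2.2, replace Steps 4 and 5 by bisection. The resulting test uses $O(\delta^{-1/2})$ values of $u$. To locate $y^1$ with the problems allowed in Theorem 2.2(i), it may use any global minimizer of $u$ as a first endpoint, as explained in Remark 4.1.

REMARK 4.1. Problem $P_1(1)$ gives $\min u$, and $P_1(\varepsilon)$ has this value exactly when $\varepsilon\ge y^1$. Binary search therefore finds $\hat y\ge0$ with $y^1-\delta/4\le\hat y\le y^1$ in $O(\log(1/\delta))$ solves. Running the test on $[0,\hat y]$ changes the bound in Lemma 4.1 to $3\delta/4$, which still gives a $\delta$-test.

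## 5. Lower Bounds

We first construct envelopes with many exactly parabolic wells.

LEMMA 5.1. *Let $1\le d\le n$, and let $H>0$ be small. There are a smooth $G:R^d\to R$, numbers $\kappa\asymp H^{r-2}$ and $\ell\asymp H^{\omega_d}$, and a set $E\subseteq\ell\mathbb Z$ with $|E|\gtrsim1/\ell$, such that:*

*(a) $\|G\|\lesssim1$ and $|\partial_y^2G|\lesssim\kappa$ on $R^d$, where $y$ is the first coordinate;*

*(b) $G\ge\kappa\operatorname{dist}(y,\ell\mathbb Z)^2$ on $R^d$;*

*(c) if $\operatorname{dist}(y,E)\le\ell/4$, equality holds in (b) at some point of $[0,1]^d$ with first coordinate $y$.*

*Proof.* For $d=1$, take $G=H^r\varphi(y/H)$, where $\varphi$ is smooth and 1-periodic, and $\varphi\ge\operatorname{dist}(\cdot,\mathbb Z)^2$ with equality on $[-1/4,1/4]$.

Let $d=m+1\ge2$. Choose $T=2^{-N}$ with $T^{r-d}\asymp H^m$ and $T^{r-d}\le H^m/5$. Let $G_0,\kappa_0,\ell_0,E_0$ be given by the lemma in dimension $m$ with parameter $T$. Put $\ell_1=T^{r-1}\ell_0$.

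*Nested cubes.* Fix $\alpha<1$ with $\alpha>\max\{1/2,m/(r-1)\}$, and put $g_i=T2^{\alpha i}$. Build cubes in $R^m$ of generations $0,\dots,N$. Those of generation 0 have side $T$. A cube of generation $i+1$ is tiled by the $g_i$-neighborhoods, in the maximum norm, of $2^m$ cubes of generation $i$. There is one cube of generation $N$, and its side is $2^N(T+2\sum_{i<N}2^{-i}g_i)\lesssim1$.

Number the cubes of generation 0 from zero, so that the descendants of any cube are consecutive. Choose $\Delta\in\ell_1\mathbb Z\cap[2T^{r-1},3T^{r-1}]$. Let $y_Q$ be $\Delta$ times the least number occurring in $Q$. If $Q$ has generation $i$ and parent $Q^+$, then

$$|y_Q-y_{Q^+}|\lesssim T^{r-1}2^{mi}=g_i^{r-1}2^{-\epsilon i},\qquad\epsilon:=\alpha(r-1)-m>0.\tag{11}$$

For $i<N$, choose a cutoff $0\le\chi_Q\le1$ equal to 1 when $|y-y_Q|\le g_i$ and $t\in Q$. Let it be supported where $|y-y_Q|<1.2g_i$ and $t$ is in the open $g_i$-neighborhood of $Q$, with derivatives of order $k$ bounded by $Cg_i^{-k}$. Cutoffs of one generation have disjoint supports. The numbers $g_i\le T^{1-\alpha}$ are small and $2^\alpha>1.4$. So (11) shows that $\chi_{Q^+}=1$ on the support of $\chi_Q$ whenever $i+1<N$.

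*One block.* Put $S_Q=(y-y_Q)^2$ for cubes of positive generation. For $Q=t_Q+[0,T]^m$ of generation 0, put $\hat t=(t-t_Q)/T$ and

$$S_Q=(y-y_Q-T^{r-1}\hat t_1)^2+T^rG_0(\hat t).$$

Summing over the cubes of generations below $N$, define

$$G_1=y^2+\sum_Q\chi_Q(S_Q-S_{Q^+}).$$

By (11), derivatives of order $k\le r$ of a term of generation $i$ are $\lesssim g_i^{r-k}2^{-\epsilon i}$. Hence $\|G_1-y^2\|\lesssim1$. At every point $G_1$ is a convex combination of the $S_Q$. For $Q$ of generation 0, it equals $S_Q$ where $\chi_Q=1$.

Let $\kappa'=\kappa_0T^{2-r}\asymp1$ and $\kappa_1=\kappa'/(1+\kappa')$. With $s=y_Q+T^{r-1}\hat t_1$, property (b) for $G_0$ reads $T^rG_0(\hat t)\ge\kappa'\operatorname{dist}(s,\ell_1\mathbb Z)^2$. Moreover,

$$\min_s\{(y-s)^2+\kappa'(s-k)^2\}=\kappa_1(y-k)^2,$$

and the minimum is attained between $k$ and $y$. Since all $y_Q$ lie in $\ell_1\mathbb Z$, every $S_Q$ is at least $\kappa_1\operatorname{dist}(y,\ell_1\mathbb Z)^2$, and so is $G_1$. By (c) for $G_0$, equality is attained at every level within $\ell_1/4$ of

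$$E_1=\bigcup_{Q\text{ of generation }0}(y_Q+T^{r-1}E_0).$$

These levels lie in $[0,3T^{r-d}]$, the corresponding points lie in a fixed bounded set, and $|E_1|\gtrsim T^{r-d}/\ell_1$.

*Many blocks.* Let $\chi$ be a fixed compactly supported cutoff equal to 1 on that bounded set, and put $G_2=\chi G_1+1-\chi$. This preserves the lower bound and the cases of equality.

Take a grid of $\asymp H^{-d}$ centers in $[1/4,3/4]^d$, with mesh a large multiple of $H$. At most $H^{-m}$ centers share a first coordinate. Shift the $j$th of them by $5jHT^{r-d}\le H$ in that coordinate, and round the result to $H\ell_1\mathbb Z$. Near each resulting center $x^0$, let $G(x)=H^rG_2((x-x^0)/H)$. Elsewhere let $G=H^r$.

The copies of $E_1$ are disjoint. Let $E$ be their union. Then (a)–(c) hold with $\kappa=\kappa_1H^{r-2}$ and $\ell=H\ell_1$, and $|E|\gtrsim H^{-d}T^{r-d}/\ell_1\asymp1/\ell$. Finally, (5) gives $\omega_d=1+m(r-1+\omega_m)/(r-d)$, so $\ell\asymp HT^{r-1+\omega_m}\asymp H^{\omega_d}$. ■

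In the constructions below, norms $\lesssim1$ suffice, because dividing $F$ by a constant changes $\delta$ only by that constant.

We shall *merge* four functions $F_1,\dots,F_4$ on $X$ as follows. Fix four disjoint closed subintervals of $[0,1]$ in increasing order. Fix a smooth partition of unity $\chi_1,\dots,\chi_4$ such that $\chi_j=1$ on the $j$th interval and $\chi_4=0$ up to the end of the third. Fix a smooth $\pi:[0,1]\to[0,1]$ mapping each interval onto $[0,1]$. The merge is

$$\sum_j\chi_j(x_n)F_j(x_1,\dots,x_{n-1},\pi(x_n)).$$

Its lower envelope is the minimum of the four lower envelopes.

LEMMA 5.2. *Let $\|F_1\|,\|F_2\|\lesssim1$, and let $u_0$ be the minimum of their lower envelopes. Suppose that $u_0$ is strictly decreasing, with slope in $[-2\Gamma,-\Gamma/2]$ on $[0,\bar y]$, where $\Gamma\asymp\sqrt\delta$. There are a base program with envelope $u_0$ and outcome set $Y_0$, and a modified program for each site $y_0\in[0,\bar y-C\sqrt\delta]$, with the following properties.*

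*(a) The base program has $D=0$, and the modified program has $D\ge\delta$.*

*(b) The modified outcome set is $Y_0$ together with a* dip*, whose points $(y,z)$ satisfy $|y-y_0|\lesssim\sqrt\delta$ and $u_0(y)-C\delta\le z<u_0(y)$.*

*(c) The solver can give the same full report for both programs unless the convex set $S=\{g<\min_{Y_0}g\}$ meets the dip. The report for the base program does not depend on $y_0$.*

*Proof.* Let $M$ be a large constant. The base program is the merge of $F_1,F_2,M,M$. The modified program replaces the last $M$ by

$$v(y)=u_0(y_0)+(y-y_0)^2-\delta-2\Gamma\sqrt\delta.$$

Its envelope $\min\{u_0,v\}$ equals $v$ at $y_0$ and at $y_0+\sqrt\delta$, so it rises by $\delta$. Also $u_0(1)<\min v$, so $y^1=1$. This proves (a).

The slices of $X$ are connected, so each outcome set is the region between its envelope and $M$. The inequality $v(y)<u_0(y)$ forces $|y-y_0|\lesssim\sqrt\delta$, which gives (b).

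The two objectives agree, with all derivatives, on the slab of $X$ that ends with the third interval. The image of this slab is already $Y_0$. Let the solver select its minimizers for the base program there. Such a point remains optimal for the modified program if $S$ misses the dip. ■

Say that a solve *hits* a site if its set $S$ meets the dip. Suppose there are $m$ sites and every solve hits $O(1)$ of them. Run a randomized test of cost $N$ on the base program. Some site is hit with probability $O(N/m)$, and unless it is hit, the run on its modified program is identical. The probabilities of answering "connected" must differ by at least $1/3$. Therefore

$$N\gtrsim m.\tag{12}$$

*Proof of the lower bound in Theorem 2.1.* Apply Lemma 5.1 with $d=n$ and $H^{r-2+\omega}=\sqrt\delta$. Then $\kappa\ell\asymp\sqrt\delta$, and $\kappa\to0$ as $\delta\to0$. Put

$$w(y)=\min\{\kappa\ell^2,\ \min_{t\in[0,1]^{n-1}}G(y,t)\}.$$

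Since $G\ge0$ and $|\partial_y^2G|\lesssim\kappa$ on $R^n$, Taylor's formula gives $|\partial_yG|^2\lesssim\kappa G$. Hence $w$ is $\Gamma/2$-Lipschitz for some $\Gamma\asymp\sqrt\delta$. Moreover,

$$w(y)=\kappa(y-k)^2\qquad\text{for }k\in E,\ |y-k|\le\ell/4.$$

Apply Lemma 5.2 with $F_1=G-\Gamma y$, $F_2=\kappa\ell^2-\Gamma y$ and $\bar y=1$, so that $u_0=w-\Gamma y$.

In each interval $[k+\ell/16,k+3\ell/16]$, $k\in E$, place sites at spacing $K(\delta/\kappa)^{1/2}$, where $K$ is a large constant. This spacing is much smaller than $\ell$ and much larger than $\sqrt\delta$. By (2), the number of sites is

$$m\gtrsim(\kappa/\delta)^{1/2}\asymp\delta^{-\theta}.$$

We claim that a segment joining two different dips meets the graph of $u_0$. Add $\Gamma y$ to the second coordinate, so that this graph becomes the graph of $w$. The endpoints of the segment lie below it by at most $C\delta$.

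If both sites belong to the same $k$, the midpoint of the segment lies above the graph by at least $K^2\delta/16-C\delta>0$. If they belong to $k<k'$, both endpoints have height at least $c\kappa\ell^2-C\delta>0$, while the segment passes over $k'$, where $w=0$. This proves the claim.

Each set $S$ is convex and disjoint from $Y_0$, which contains the graph of $u_0$. Thus a solve hits at most one site, and (12) completes the proof. ■

*Proof of the lower bounds in Theorem 2.2.* (i) Apply Lemma 5.2 with $F_1=-\sqrt\delta\,y$, $F_2=F_1+1/2-y$ and $\bar y=1/2$. Place sites in $[1/8,3/8]$ at spacing $K\sqrt\delta$. Problems $P_1(\varepsilon)$ and $QLD_1(\varepsilon)$ can hit only sites within $O(\sqrt\delta)$ of $\varepsilon$.

For a minimization of $QL_1$, write $S=\{z+\sqrt\delta\,y<q(y)\}$, where $q$ is a polynomial of degree at most two with $q''=-2a$. Then $q\le0$ on $[0,1]$ and $q(1)\le-1/2$. If two sites are hit, then $q\ge-C\delta$ at two points $y<y'$ of $[1/10,1/2]$ with $y'-y\ge K\sqrt\delta/2$. Evaluating $q$ at their midpoint gives $a\le16C/K^2$. For large $K$ and small $\delta$,

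$$q(1)=\frac{q(y)}y-\frac{1-y}{y}\,q(0)-a(1-y)\ge-10C\delta-a>-\frac12,$$

a contradiction. Now (12) applies with $m\asymp\delta^{-1/2}$.

(ii) Put $F_0=-\sqrt\delta\,y$, and let the base program be the merge of $F_0,F_0,M,M$. For a site $y_0\in[1/4,3/4]$, put $y_\pm=y_0\pm2\sqrt\delta$ and merge

$$F_0+(y-y_-t_1)^2,\qquad F_0+(y-y_+-(1-y_+)t_1)^2,\qquad M,\qquad M.$$

The new envelope is $F_0+\operatorname{dist}(y,[0,1]\setminus(y_-,y_+))^2$, so $D\ge2\delta$. The new outcome set is contained in the old one and differs from it only over $(y_-,y_+)$. An optimal outcome of the base program therefore remains optimal unless it lies over that interval. With sites at spacing $4\sqrt\delta$, each report excludes at most one site, and the argument for (12) applies. ■

REMARK 5.1. Allowing $AQLD_1(\varepsilon)$ as a further solve does not affect the lower bounds in Theorems 2.1 and 2.2(i). The base envelopes are strictly decreasing. Until $P_1(\varepsilon)$ hits the site, it returns $\varepsilon^*=\varepsilon$, and $AQLD_1(\varepsilon)$ has the same value as $P_1(\varepsilon)$.

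## 6. Example

Let $n=2$ and $r=4$, so that $\omega=3$ and $\theta=2/5$. Write $\delta=H^{10}$. The base envelope of Section 5 has slope of order $-H^5$. It contains about $H^{-3}$ convex arcs, each with width of order $H^3$ and curvature of order $H^2$.

A gap of depth $\delta$ fits into an interval of length about $H^5$, so a grid needs $H^{-5}$ levels. One constrained weighted sum rules out dips on a stretch of length about $H^4$, because an arc departs from its chord by $H^2(H^4)^2=\delta$ over that distance. No convex set disjoint from the outcomes reaches two of the sites placed at a large multiple of this spacing. The cost is therefore of order $H^{-4}=\delta^{-2/5}$.

Further values of $\theta$ are given below.

| | $r=3$ | $r=4$ | $r=6$ | $r=10$ | $r\to\infty$ |
|---|---|---|---|---|---|
| $n=2$ | $9/20$ | $2/5$ | $9/26$ | $25/82$ | $1/4$ |
| $n=3$ | not covered | $7/15$ | $2/5$ | $115/342$ | $1/4$ |

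## 7. Conclusions

For smooth programs on a cube with a coordinate as the constrained criterion, the quadratic Lagrangian problems detect augmented duality gaps no faster, in order, than a grid. Constrained weighted sums, combined with local information at the minimizers, reduce the cost from $\delta^{-1/2}$ to $\delta^{-\theta}$. No quasiconvex scalarization reduces it further, and no degree of smoothness brings the exponent below $1/4$.

Three questions are left open. For $n<r<3n$, the bounds for point reports need not match. For the quadratic Lagrangian with the roles of the criteria exchanged, the lower bound $\delta^{-\theta}$ applies, but we have not shown that it is attained. Finally, the optimal trade-off between solves and direct evaluations of $F$ remains to be determined.
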